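# Solving Planar Metric Markov Decision Processes Exactly in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted Markov Decision Processes (MDPs) whose $n$ states are points in the plane, whose actions move from any state to any other, and whose costs are distances. We give a deterministic algorithm that finds an *exactly* optimal policy with $O(n\log n)$ arithmetic operations, for every discount factor and all real coordinates. The previous algorithm for this problem finds a $(1+\epsilon)$-approximation in time $\tilde O(n^{(\log\log n)/\epsilon})$, and general-purpose solvers must read all $n(n-1)$ actions. Our bound is optimal for algebraic computation trees, even if an arbitrary approximation factor is allowed.

The algorithm passes information between states through $O(n)$ short segments called portals. Each portal stores an exact piecewise description of the cost of reaching the states behind it. These descriptions can be cut and patched together in logarithmic amortized time. For any fixed dimension $d$, a simpler argument gives a $(1+\epsilon)$-approximation in time $O(n\log n+n/\epsilon^d)$.

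## 1 Introduction

In a Markov Decision Process an agent moves among states and tries to minimize the discounted sum of the costs it pays. In navigation problems the states are locations and the cost of a move is its length. The paper [1] studied such *metric MDPs* and sought running times independent of both the discount factor $\gamma$ and the precision of the input. Its main result concerns $n$ states in the plane, with a deterministic move between every two of them. It finds a policy within a factor $1+\epsilon$ of optimal in time $\tilde O(n^{(\log\log n)/\epsilon})$.

Deterministic MDPs can also be solved exactly without using geometry [2]. The algorithm of Madani, Thorup and Zwick [3] takes $O(mn)$ operations for $m$ actions, which is $O(n^3)$ here. No algorithm that reads the table of actions can take $o(n^2)$ time. A metric instance, however, is described by only $O(n)$ numbers.

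We determine the complexity of the planar problem. An optimal policy and its values can be computed deterministically in $O(n\log n)$ time and $O(n)$ space (Theorem 2). Conversely, $\Omega(n\log n)$ operations are needed for any approximation factor (Theorem 4). The algorithm makes no general position assumption, and it also handles goal states with terminal costs.

The value of a state is its distance to an additively weighted nearest neighbor, where the weights are the unknown discounted values. We compute these values in increasing order by letting every solved state emit a circular wave. As in [1] and in Arora's scheme [4], regions communicate through portals. Our portals are segments, so a straight move needs no detour, and the values on them are never rounded. Waves are stored and passed on in the manner of Hershberger and Suri [5].

Discounting creates a difficulty that ordinary shortest paths do not have. A state reached at time $V$ emits a wave dated $\gamma V$, which lies in the past. This wave could be needed at a portal that has already been processed. We show that this never happens if each portal responds only to waves from a narrow range of directions.

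Time is measured on a real RAM with $+,-,\times,\div,\sqrt{\ }$ and comparisons, and no floor function. We make no claim about bit complexity, and our constants are large. Transitions are deterministic throughout, so we do not treat the stochastic extension sketched in [1].

## 2 Metric MDPs and Portals

Let $S$ be a set of $n\ge2$ distinct points in the plane and let $0<\gamma<1$. At a state $s$ the agent may move to any $t\ne s$ at cost $|st|$, or stop at cost $g(s)\in[0,\infty]$. The problem of [1] is the case $g\equiv\infty$. The optimal value function $V\ge0$ is the unique solution of

$$V(s)=\min\Big\{g(s),\ \min_{t\ne s}f_t(s)\Big\},\qquad\text{where } f_t(p)=|tp|+\gamma V(t). \tag{1}$$

A policy that attains this minimum at every state is optimal. We regard $f_t$ as a 1-Lipschitz function on the whole plane.

This section describes the optimal moves and builds a sparse network of portals that can follow all of them (Theorem 1). Section 3 computes $V$ on that network.

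### 2.1 Roots and Rays

Let $\nu(s)$ be the distance from $s$ to its nearest neighbor, and put $U(s)=\min\{g(s),\nu(s)/(1-\gamma)\}$. The *default action* at $s$ is to stop if $U(s)=g(s)$, and to move to a nearest neighbor otherwise.

**Proposition 1.**
*(a) $V(s)\le U(s)$, and if equality holds then the default action is optimal.*
*(b) If $V(s)<U(s)$, every optimal action at $s$ is a move to a state $t$ with $V(t)<V(s)$.*
*(c) $|V(s)-V(t)|\le|st|$ for all states $s,t$.*

*Proof.* Let $t$ be a nearest neighbor of $s$. Shuttling between $t$ and $s$ shows that $V(t)\le\nu(s)/(1-\gamma)$. Hence $f_t(s)\le\nu(s)/(1-\gamma)$, which gives (a).

In (b), stopping is not optimal. If an optimal move had $V(t)\ge V(s)$, then $V(s)\ge\nu(s)+\gamma V(s)$, and so $V(s)\ge U(s)$.

Part (c) follows from $V(s)\le|st|+\gamma V(t)\le|st|+V(t)$. □

By (c), distinct states $a,b$ satisfy $|\gamma V(a)-\gamma V(b)|<|ab|$. Therefore

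$$f_a(p)=f_b(p)\ \Longrightarrow\ a\text{ and }b\text{ do not lie on a common closed half-line from }p. \tag{2}$$

Call $s$ a *root* if $V(s)=U(s)$. For each other state $s$, fix an optimal successor $t$. The segment directed from $t$ to $s$ is the *ray* of $s$. Rays are used only in the analysis.

**Lemma 1.** *Let $q$ lie on the ray from $t$ to $s$, and let $u\ne s$ be a state. Then $f_u(q)\ge f_t(q)$, strictly if $u\ne t$ and $q\ne s$. No third state lies on the ray.*

*Proof.* We have $f_u(q)\ge f_u(s)-|qs|\ge f_t(s)-|qs|=f_t(q)$. If equality holds and $q\ne s$, then $|us|=|uq|+|qs|$. So $u$ and $t$ both lie on the half-line from $q$ pointing away from $s$, and (2) gives $u=t$. Finally, any state $u\ne t$ has $f_u(u)<f_t(u)$, so it can lie on the ray only if $u=s$. □

### 2.2 Walls

We use the following standard tools.

* For $m$ points and a constant $\sigma$, a *well-separated pair decomposition* (WSPD) can be built in $O(m\log m)$ time [6]. It consists of a binary tree with the points as leaves and $O(m)$ pairs $\{A,B\}$ of leaf sets of subtrees. Every two points are separated by exactly one pair, and both sets of a pair have diameter at most $\operatorname{dist}(A,B)/\sigma$.
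* All nearest neighbors in $S$ can be found in $O(n\log n)$ time, as can a linear-size structure that finds the state nearest to a query point in $O(\log n)$ time. The $k$ intersecting pairs among $m$ axis-parallel squares can be listed in $O(m\log m+k)$ time [7].

Let $r(p)$ be the distance from $p$ to $S$, and put $h(p)=r(p)/1000$. The function $r$ is 1-Lipschitz. A point $p$ is *$C$-active* if $r(p)>0$ and there are two states within distance $Cr(p)$ of $p$ that are at least $r(p)/C$ apart. Let $C_0=10^6$. The *box* of $p$ is the closed axis-parallel square with center $p$ and half-side $h(p)$.

**Lemma 2.** *There is an absolute constant $N\ge1$ for which the following can be computed in $O(n\log n)$ time: a set $Z$ of $O(n)$ points that are $C_0$-active and have disjoint boxes, and for each $z\in Z$ a vertical segment of length $20h(z)$, called its wall. They satisfy:*

*(a) The wall of $z$ lies within distance $11h(z)$ of $z$. Its distance from every state and every other wall is at least $h(z)/(4N)$.*

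*(b) If $p$ is 30-active, every line through $p$ with slope in $[-1,1]$ meets a wall within distance $r(p)/10$ of $p$.*

*Proof.* **Choosing $Z$.** Build a WSPD of $S$ with $\sigma=4$. For each pair choose representatives $a',b'$ and let $L=|a'b'|$. Take the square grid of spacing $10^{-5}L$ with origin $a'$. Its points $z$ with $|za'|\le3000L$ and $r(z)\ge L/100$ are *candidates*. There are $O(n)$ candidates in total, and $a',b'$ show that each is $C_0$-active.

Let $Z$ be a maximal set of candidates with disjoint boxes. To find it, scan the boxes by their left edges and accept each one that misses all boxes accepted earlier. The accepted boxes that meet the scan line have disjoint vertical ranges, so a search tree performs each test in $O(\log n)$ time.

**Placing the walls.** Call $z,z'\in Z$ *adjacent* if their boxes intersect after being enlarged 20 times about their centers. Then $|zz'|\le0.03(r(z)+r(z'))$, so $h(z)$ and $h(z')$ are within a factor 2. Since the boxes are disjoint, each point is adjacent to at most a constant number $N$ of others.

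The wall of $z$ has vertical range $y(z)\pm10h(z)$. We choose the abscissae one wall at a time. For $z$, take one of the values $x(z)+jh(z)/N$, $0\le j\le N$, that differs by at least $h(z)/(2N)$ from the abscissa of every adjacent wall already placed. Each such wall excludes at most one value, so a choice exists.

Adjacent walls are now at least $\max\{h(z),h(z')\}/(4N)$ apart. Other pairs of walls are at least $10(h(z)+h(z'))$ apart. The wall of $z$ lies within $11h(z)$ of $z$, and so at least $989h(z)$ from $S$. This proves (a).

**Blocking.** Let $a,b$ witness that $p$ is 30-active, and write $\rho=r(p)$. The representatives of the pair separating $a$ and $b$ satisfy $|aa'|,|bb'|\le|ab|/4$. Thus $\rho/60\le L\le90\rho$ and $|pa'|\le45\rho\le2700L$. The grid point $z_0$ nearest to $p$ has $|pz_0|\le\rho/1000$, and it is therefore a candidate.

The box of $z_0$ meets the box of some $z\in Z$, so $|zz_0|\le\sqrt2\,(h(z)+h(z_0))$. By the Lipschitz property, $r(p)$, $r(z_0)$ and $r(z)$ are within a factor $1.01$ of one another. Hence $|pz|<4h(z)$.

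The horizontal distance from $p$ to the wall of $z$ is at most $5h(z)$. So the line reaches the wall's abscissa at an ordinate within $9h(z)$ of $y(z)$. That point is on the wall, at distance less than $8h(z)<\rho/10$ from $p$. □

### 2.3 Portals and Links

Cut each wall into $8000N$ equal closed segments, called *portals*. Two portals share at most an endpoint. A *node* is a portal or a state. We write $x(e)$ for the abscissa of a node $e$ and $|e|$ for its length, which is zero for a state. When a segment passes through a common endpoint of two portals, we list only the lower one among the nodes it meets.

**Theorem 1.** *In $O(n\log n)$ time one can compute $O(n)$ portals and $O(n)$ ordered pairs of nodes $(e,e')$ with $x(e)<x(e')$, called links, such that:*

*(i) Nodes $e,e'$ with different abscissae are at distance at least $100\max\{|e|,|e'|\}$.*

*(ii) If a segment with slope in $[-1,1]$ joins two states, any two nodes that it meets consecutively form a link.*

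*Proof.* A portal on the wall of $z$ has length $h(z)/(400N)$, so (i) follows from Lemma 2(a).

Say that a portal *belongs to* the point of $Z$ whose wall contains it, and that a state belongs to itself. Build a WSPD of $Z\cup S$ with separation $M=1500NC_0$. For each subtree, *select* its $K$ points with the largest values of $r$, or all its points if there are fewer. The constant $K$ is fixed below, and the selections are computed bottom-up. For each pair $\{A,B\}$, link every node belonging to a selected point of $A$ with every node belonging to a selected point of $B$. Orient the links from left to right and omit those with equal abscissae. This gives $O(n)$ links.

To prove (ii), let the segment meet consecutive nodes at $q$ and $q'$, and let these nodes belong to $z$ and $z'$. Then $z\neq z'$. Put $D=|zz'|$. Lemma 2(a) gives

$$D\le|qq'|+11h(z)+11h(z')\le89N|qq'|.$$

We claim that *every $z''\in Z\cup S$ with $|zz''|\le D/M$ satisfies $|zz''|\le Mr(z)$.*

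Suppose instead that $\Delta=|zz''|$ satisfies $Mr(z)<\Delta\le D/M$. Let $a$ be a state nearest to $z$, and note that $r(z'')\le2\Delta$. If $r(z'')\le\Delta/2$, let $b$ be a state nearest to $z''$. Otherwise $z''$ lies in $Z$ and is $C_0$-active, and we let $b$ be whichever of its two witnesses is farther from $a$. In both cases $L=|ab|$ satisfies $\Delta/(4C_0)\le L\le4C_0\Delta$. By the choice of $M$,

$$|qa|\le2r(z)\le L\qquad\text{and}\qquad|qq'|\ge\frac{M\Delta}{89N}\ge4L.$$

Let $I$ be the part of $qq'$ at distance between $2L$ and $3L$ from $q$. Let $p$ maximize $r$ on $I$, and put $\rho=r(p)$. Then $0<\rho\le|pa|\le4L$. There are two cases.

* If $\rho\ge L/6$, then $a$ and $b$ are within $5L\le30\rho$ of $p$, and $|ab|\ge\rho/4$.
* If $\rho<L/6$, then $I$ contains a point $p'$ with $|pp'|=3\rho$, and $r(p')\le\rho$. States nearest to $p$ and to $p'$ are at least $\rho$ apart, and both are within $4\rho$ of $p$.

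In either case $p$ is 30-active. By Lemma 2(b), the line $qq'$ meets a wall within $0.4L$ of $p$, and thus strictly between $q$ and $q'$. This contradiction proves the claim.

Now take the pair with $z\in A$ and $z'\in B$. Since $\operatorname{diam}A\le D/M$, the claim places $A$ within distance $Mr(z)$ of $z$. If $z$ is a state, then $A=\{z\}$. Otherwise, the points of $A$ with $r\ge r(z)$ have disjoint boxes of half-side at least $r(z)/1000$. Their number is at most a constant depending only on $M$, which we take as $K$. So $z$ is selected in $A$. By symmetry $z'$ is selected in $B$, and the two nodes are linked. □

We apply Theorem 1 in twelve coordinate systems, called *frames*, obtained by rotating the axes through multiples of $30^\circ$. The frames share the states, but each has its own portals and links. We assign each ray to one frame in which its direction is within $15^\circ$ of the positive $x$-axis. All statements about a ray refer to this frame.

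It is convenient to treat the wave of a state as leaving through a short segment. Let $\delta$ be the least distance between two states. In each frame, choose $\eta>0$ smaller than $(1-\gamma)\delta/4$ and smaller than every positive difference between node abscissae. The *exit* of a state $t$ is $\{x(t)+\eta\}\times[y(t)-\eta,\,y(t)+\eta]$. The exit of a portal is the portal itself.

**Lemma 3.** *A ray from $t$ to $s$ crosses the exit of $t$ and meets the exit of no other state.*

*Proof.* The first statement follows from the slope bound. Suppose the ray meets the exit of $u\ne t$ at $q$. Then $u\ne s$, since $q$ is to the right of $u$. By Proposition 1(c),

$$f_t(q)-f_u(q)\ge(1-\gamma)|tu|-2|uq|\ge(1-\gamma)\delta-2\sqrt2\,\eta>0.$$

This contradicts Lemma 1. □

## 3 The Exact Patching Procedure

Many rays may cross the same portal, so we cannot afford to follow them one at a time. We transport them in ordered lists, which we call interfaces.

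### 3.1 Interfaces

Fix a frame. For $p$ strictly to the right of a state $a$, let $\theta_a(p)\in(-90^\circ,90^\circ)$ be the direction of $p-a$. Thus $\nabla f_a=(\cos\theta_a,\sin\theta_a)$.

A *breakpoint* of an ordered pair $(a,b)$ is a point strictly to the right of both states at which $f_a=f_b$ and $\theta_a>\theta_b$. For $a\ne b$, (2) shows that $\theta_a\ne\theta_b$ wherever $f_a=f_b$. So the breakpoints are exactly the zeros at which $f_a-f_b$ turns positive as one moves upward.

**Lemma 4.** *(a) If $(a,b)$ has a breakpoint, it has exactly one on each vertical line strictly to the right of $a$ and $b$. Its ordinate $\beta_{ab}(x)$ is differentiable.*

*(b) If $(a,b)$ and $(b,c)$ have breakpoints, then $\beta_{bc}-\beta_{ab}$ has at most one zero on their common domain. It is positive before such a zero and negative after it.*

*Proof.* On a vertical line, $\tan\theta_a-\tan\theta_b$ is affine in $y$. So $\{\theta_a>\theta_b\}$ is an interval, and $f_a-f_b$ increases strictly on it. This gives uniqueness.

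The set of abscissae with a breakpoint is open, by the implicit function theorem. The curve $f_a=f_b$ is either a line through the midpoint of $ab$, or a hyperbola branch whose asymptotes pass through that midpoint. It is therefore bounded over any compact range of abscissae strictly to the right of $a$ and $b$. By (2), a limit of breakpoints in such a range is a breakpoint. So the set of abscissae is also closed in $(\max\{x(a),x(b)\},\infty)$, and it is the whole interval.

Implicit differentiation gives

$$\beta_{ab}'=\frac{\cos\theta_b-\cos\theta_a}{\sin\theta_a-\sin\theta_b}=\tan\frac{\theta_a+\theta_b}{2}.$$

At a zero of $\beta_{bc}-\beta_{ab}$ we have $\theta_a>\theta_b>\theta_c$, so the derivative there is negative. This proves (b). □

An *interface at abscissa $x$* is a nonempty list $\Phi=(a_1,\dots,a_k)$ of states strictly to the left of $x$, with repetitions allowed. We require that each pair $(a_i,a_{i+1})$ has a breakpoint, and that their ordinates at $x$ satisfy $\beta_1\le\dots\le\beta_{k-1}$.

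Put $\beta_0=-\infty$ and $\beta_k=\infty$. Entry $i$ *owns* the points of the vertical line at $x$ with ordinates in $[\beta_{i-1},\beta_i]$, and at those points we set $\Phi(p)=f_{a_i}(p)$. This defines a 1-Lipschitz function on the line. It need not be the minimum of the functions $f_{a_i}$.

We use four operations.

**Cut.** Given $y'<y''$, find entries $i\le j$ that own these two ordinates. Return

$$\Phi^-=(a_1,\dots,a_i),\qquad\Phi^0=(a_i,\dots,a_j),\qquad\Phi^+=(a_j,\dots,a_k).$$

These agree with $\Phi$ on $(-\infty,y']$, $[y',y'']$ and $[y'',\infty)$ respectively. Every entry of $\Phi^0$ owns a point of $[y',y'']$.

**Rewind.** By Lemma 4(b), the same list is an interface at every smaller abscissa that is strictly to the right of all its states. No computation is needed.

**Advance.** The *expiry* of an entry $b$ with neighbors $a,c$ is the zero of $\beta_{bc}-\beta_{ab}$. It is $\infty$ if there is no zero, or if the entry is first or last. By Lemma 4(b), no expiry is smaller than the current abscissa.

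To advance to $x'\ge x$, repeatedly delete an entry of least expiry, as long as that expiry is less than $x'$. At its expiry the entry owns a single point, where $f_a=f_b=f_c$ and $\theta_a>\theta_b>\theta_c$. That point is a breakpoint of $(a,c)$. So the shortened list is an interface at that abscissa, and it defines the same function there.

**Patch.** Given interfaces $\Phi,\Psi$ at the same abscissa, $\mathrm{Patch}(\Phi,\Psi,y_0)$ returns an interface that is *at most $\Phi$ on $(-\infty,y_0]$ and at most $\Psi$ on $[y_0,\infty)$*.

Suppose $\Phi(y_0)\le\Psi(y_0)$; the other case is the mirror image. Choose an entry $a$ of $\Phi$ that owns $y_0$, and discard the entries after it. If $f_a\le\Psi$ on all of $[y_0,\infty)$, discard $\Psi$ and return what remains of $\Phi$. Otherwise let

$$y^*=\inf\{y\ge y_0:\Psi(y)<f_a(y)\},$$

and let $b$ be the entry of $\Psi$ that owns the ordinates just above $y^*$. Then $f_a-f_b$ vanishes at $y^*$ and turns positive, so $y^*$ is the breakpoint of $(a,b)$. Return $\Phi$ up to $a$, followed by $\Psi$ from $b$ onward. The breakpoints are in order, and the required bounds hold because $f_a\le\Psi$ on $[y_0,y^*]$.

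To carry this out, scan $\Psi$ upward from $y_0$. Every scanned entry, except possibly the last, is discarded.

An interface at $x$ *carries* the ray from $t$ to $s$ if $x(t)<x\le x(s)$ and $\Phi(q)\le f_t(q)$, where $q$ is the point of the ray with abscissa $x$. The state $s$ cannot occur in $\Phi$, so Lemma 1 then gives $\Phi(q)=f_t(q)$.

**Lemma 5.** *Suppose $\Phi$ carries the ray from $t$ to $s$ at an abscissa less than $x(s)$. If $\Phi$ is advanced or rewound to an abscissa in $(x(t),x(s)]$, it still carries the ray.*

*Proof.* Move the abscissa continuously, and let $q$ follow the ray. The difference $\Phi(q)-f_t(q)$ starts at zero and varies continuously. It always equals $f_u(q)-f_t(q)$ for some state $u\ne s$. By Lemma 1, on each compact subinterval of $(x(t),x(s))$ its nonzero values are bounded away from zero. So it remains zero there, and by continuity also at $x(s)$. □

### 3.2 The Algorithm

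Every node has a *key*, and is *open* until the algorithm *closes* it. An open portal collects interfaces, called *packets*, along its incoming links. Only closed states occur in interfaces, and the algorithm evaluates $f_u$ using $\mathrm{key}(u)$ in place of $V(u)$.

**Procedure *Solve***

1. For each state $s$, set $\mathrm{key}(s):=U(s)$ and let $\pi(s)$ be the default action. Give every portal the key $\infty$.
2. While some state is open, close an open node $v$ of least key, taken over all frames.
   * If $v$ is a state, call *Scatter*$(v,(v))$ in each frame.
   * If $v$ is a portal, call *Scatter*$(v,\textit{Gather}(v))$ in its frame.
3. Return $\pi$ and the keys of the states.

**Procedure *Gather*$(e)$**
Input: a portal $e$ holding at least one packet.

1. Sort the packets $\Psi_1,\dots,\Psi_k$ by the abscissae $x_1\le\dots\le x_k$ of their senders' exits. Rewind each $\Psi_j$ to $x_j$. Set $\Phi:=\Psi_1$.
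2. For $j=2,\dots,k$, let $[y',y'']$ be the vertical range of the $j$th exit. Advance $\Phi$ to $x_j$, cut it at $y',y''$, and set
$$\Phi:=\mathrm{Patch}\big(\mathrm{Patch}(\Phi^-,\Psi_j,y'),\,\Phi^+,\,y''\big).$$
3. Advance $\Phi$ to $x(e)$, cut it at the endpoints of $e$, and return $\Phi^0$.

**Procedure *Scatter*$(v,\Phi)$**
Input: a node $v$ and an interface at the abscissa of its exit.

For each link $(v,e)$, in nondecreasing order of $x(e)$:

1. Advance $\Phi$ to $x(e)$.
2. If $e$ is an open state, find an entry $u$ that owns it. If $f_u(e)<\mathrm{key}(e)$, set $\mathrm{key}(e):=f_u(e)$ and $\pi(e):=u$.
3. If $e$ is a portal with vertical range $[y',y'']$ and midpoint $m$, cut $\Phi$ at $y',y''$ and set $\Phi:=\mathrm{Patch}(\Phi^-,\Phi^+,y')$. If $e$ is open, also do the following.
   * Store $\Phi^0$ at $e$ as the packet from $v$, and find an entry $u$ of $\Phi^0$ that owns $m$.
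   * If $|\theta_u(m)|\le30^\circ$, set $\mathrm{key}(e):=\min\{\mathrm{key}(e),f_u(m)\}$.

The rewinding in *Gather* is legitimate, because all states of a packet lie strictly to the left of its sender's exit.

In the next two lemmas we assume that every state closed so far has its correct value as its key. Theorem 2 establishes this by induction. A closed node *serves* a ray if its call to *Scatter*, in the ray's frame, began with an interface carrying that ray. In particular, a closed state serves every ray that starts at it.

**Lemma 6.** *Let $v,e$ be consecutive nodes on the ray from $t$ to $s$, and let the ray meet $e$ at $q$. Suppose $v$ serves the ray and was closed while $e$ was open. From then on,*

$$\mathrm{key}(e)\le f_t(q)+|e|.$$

*If $e$ is a portal and is later closed, it also serves the ray.*

*Proof.* **The ray reaches $e$.** The ray avoids the relative interior of every portal that *Scatter*$(v,\cdot)$ handles before $e$, because $v$ and $e$ are consecutive. Step 3 does not increase $\Phi$ outside that relative interior. By Lemma 5, $\Phi$ therefore carries the ray when $e$ is handled. If $e=s$, we are done. Otherwise, the packet stored at $e$ carries the ray.

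**The key is lowered.** The packet's value at the midpoint $m$ is at most $f_t(q)+|e|$. It remains to show that the entry $u$ owning $m$ passes the direction test. By Theorem 1(i), $|\theta_u(m)-\theta_u(q)|<1^\circ$. If $v=t$, then $u=t$ and the test succeeds.

Otherwise, let the ray cross the portal $v$ at $q_0$. The state $u$ occurs in *Gather*$(v)$, so it owns a point of $v$ in that interface. The interface is 1-Lipschitz and carries the ray, so $f_u(q_0)\le f_t(q_0)+2|v|$. Lemma 1 gives $f_u(q)\ge f_t(q_0)+|q_0q|$. Hence

$$|uq|-|uq_0|\ge|q_0q|-2|v|\ge0.98\,|q_0q|.$$

Let $\varphi$ be the angle between $q-u$ and $q-q_0$. Projecting onto $q-u$ gives $|uq_0|\ge|uq|-|q_0q|\cos\varphi$. So $\cos\varphi\ge0.98$ and $\varphi<12^\circ$. Thus $|\theta_u(m)|<15^\circ+12^\circ+1^\circ<30^\circ$.

**The ray survives *Gather*$(e)$.** By Lemma 5, the packet from $v$ still carries the ray after rewinding. The ray crosses the exit of $v$, so $\Phi$ carries it just after this packet is incorporated. The ray avoids the relative interior of each later exit:

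* For a portal, this holds because $v$ and $e$ are consecutive.
* For a state other than $t$, it holds by Lemma 3.
* The exit of $t$ does not come later, since either $t=v$ or that exit lies strictly to the left of $v$.

Step 2 does not increase $\Phi$ outside the relative interior of the current exit. With Lemma 5, this shows that the returned interface carries the ray. □

The next lemma deals with the backdating caused by the discount. It will imply that a portal cannot be closed before the origin of any ray that crosses it.

**Lemma 7.** *Let the ray from $t$ to $s$ cross a portal $e$ at $q$, and suppose $\kappa=\mathrm{key}(e)$ is finite. Then $\kappa\ge f_t(q)-|e|$. Moreover, $t$ is closed, or $V(t)<V(u)$ for some closed state $u$, or $V(t)<\kappa$.*

*Proof.* We have $\kappa=f_u(m)$, where $m$ is the midpoint of $e$ and $u$ is a closed state to its left with $|\theta_u(m)|\le30^\circ$. In particular $u\ne s$. Lemma 1 gives $\kappa\ge f_u(q)-|e|\ge f_t(q)-|e|$. For the second statement we may assume $u\ne t$.

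Suppose $|uq|<|tq|$. Then $|us|\le|uq|+|qs|<|ts|$. Since $f_u(s)\ge f_t(s)$, this forces $V(u)>V(t)$.

Suppose $|uq|\ge|tq|$. The angle between $q-u$ and $q-t$ is at most $30^\circ+1^\circ+15^\circ$, so its cosine exceeds $2/3$. Therefore

$$|ut|^2\le|uq|^2+|tq|^2-\tfrac43|uq||tq|\le|uq|^2-\tfrac13|uq||tq|\le\big(|uq|-\tfrac16|tq|\big)^2.$$

Since $|tq|\ge100|e|$, we obtain

$$\kappa\ge f_u(q)-|e|\ge f_u(t)+\tfrac16|tq|-|e|>f_u(t)\ge V(t).\qquad\square$$

**Theorem 2.** *For any $n$ distinct states in the plane, any $\gamma\in(0,1)$ and any stopping costs in $[0,\infty]$, Solve returns an optimal policy and the exact value function. Including the construction of the portals, it takes $O(n\log n)$ time and $O(n)$ space, with absolute constants.*

*Proof.* We prove correctness here and the resource bounds in Section 3.3. We show that two invariants hold between iterations.

* **(A)** Every state has $V(s)\le\mathrm{key}(s)\le U(s)$, and closed states have $\mathrm{key}(s)=V(s)$. No open state has a smaller value than a closed state.
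* **(B)** Let $t=e_0,e_1,\dots,e_k=s$ be the nodes along any ray. The closed ones form an initial part of this sequence, and each closed $e_i$ with $i<k$ serves the ray.

Both hold at the start. Assume they have held so far. For a given ray, let $q_i$ be the point where it meets $e_i$, and put $T_i=f_t(q_i)$. Thus $T_k=V(s)$. For $i<j$ we have $T_j-T_i=|q_iq_j|>0$, so Theorem 1(i) gives

$$T_i+|e_i|<T_j-|e_j|. \tag{3}$$

Consecutive nodes are linked, by Theorem 1(ii). So if $t$ is closed and $e_i$ is the first open node on the ray, (B) and Lemma 6 give

$$\mathrm{key}(e_i)\le T_i+|e_i|. \tag{4}$$

Let $v$ be the next node to be closed, and let $\kappa$ be its key. We first show that

$$\kappa\le V(s)\quad\text{for every open state }s. \tag{5}$$

It suffices to consider an open state $s$ of least value. If $s$ is a root, then $\mathrm{key}(s)\le U(s)=V(s)$. Otherwise the origin of its ray has a smaller value by Proposition 1(b), and so is closed. By (3) and (4), the first open node on that ray has key at most $T_k=V(s)$. This proves (5).

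If $v$ is a state, then (A) and (5) show that $\kappa=V(v)$, and that $v$ has the least value among the open states. Any new key given to a state $s$ is $f_u(s)$ for a closed state $u\ne s$, and so is at least $V(s)$. Thus (A) is preserved.

For (B), consider a ray on which $v=e_j$. The case $j=0$ is immediate, so let $j\ge1$. We claim that $t$ is closed and that $\kappa\ge T_j-|e_j|$.

* If $v=s$, then $\kappa=T_k=V(s)>V(t)$, and $t$ is closed by (5).
* If $v$ is a portal, apply Lemma 7. Its second alternative implies that $t$ is closed by (A), and its third does so by (5).

If the first open node on the ray were $e_i$ with $i<j$, then (3) and (4) would give $\mathrm{key}(e_i)<\kappa$. This contradicts the choice of $v$. So $v$ is the first open node on the ray, and if it is a portal, it serves the ray by Lemma 6. Thus (B) is preserved.

At termination every state has $\mathrm{key}(s)=V(s)$. If its key was never lowered, the default action is optimal by Proposition 1(a). Otherwise $f_{\pi(s)}(s)=V(s)$. Hence $\pi$ attains the minimum in (1) at every state. □

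### 3.3 Complexity Analysis

Store each interface at the leaves of a balanced tree that supports splitting and concatenation, with consecutive leaves doubly linked. Each internal vertex records its last leaf and the least expiry below it. An expiry depends only on an entry and its two neighbors. So a deletion, split or concatenation changes $O(1)$ expiries and takes logarithmic time. Breakpoints are computed on demand, which lets us find the owner of a point by one descent in the tree.

Each breakpoint or expiry takes $O(1)$ operations. Let $\tau$ be the common value of the two or three functions involved, and subtract the equations $(\tau-\gamma V(a))^2=|ap|^2$ from one another. This leaves linear equations and one quadratic, whose roots are checked against the definition. These are the usual primitives for additively weighted Voronoi diagrams [8]. In the same way, *Patch* spends $O(1)$ time on each entry it scans.

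There are $O(n)$ nodes and links over all twelve frames. Each node is closed at most once. Each link causes $O(1)$ interface operations in *Scatter*, $O(1)$ more in *Gather*, and at most one key update. Entries are created only when a state is closed (one per frame) and by *Cut* (two per call). Packets are moved and never copied. So only $O(n)$ entries are ever created.

Each interface operation costs $O(\log n)$, plus at most $O(\log n)$ for each entry that it permanently discards. The total is $O(n\log n)$. Sorting the links and packets, maintaining the priority queue, and the constructions of Section 2 fit within the same bound. All structures have linear size. This completes the proof of Theorem 2.

## 4 Other Metric Spaces

Parts (a) and (b) of Proposition 1 need only nonnegative symmetric costs. They yield a simple approximation scheme outside the plane. An *$\alpha$-spanner* of a finite metric space is a graph on its points in which any two points $s,t$ are joined by a path of length at most $\alpha|st|$.

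**Theorem 3.** *Given an $\alpha$-spanner with $m$ edges, a policy with $V^\pi\le\alpha V$ at every state can be found in $O(m+n\log n)$ time, for any $\gamma\in(0,1)$.*

*Proof.* Allow moves only along spanner edges, and let $V'$ be the optimal value of this restricted MDP. Define $U'$ using the shortest spanner edge at each state. Proposition 1(a,b) holds for $V'$ and $U'$ with the same proof.

Run Dijkstra's algorithm with a Fibonacci heap and initial keys $U'$. On closing $t$, offer $|st|+\gamma\,\mathrm{key}(t)$ to each neighbor $s$. Keys never fall below $V'$. An open state of least value is either a root or has a closed optimal successor, so by induction its key is correct. Hence every state is closed with key $V'$, and the recorded actions are optimal for the restricted MDP.

Suppose $E=\max_s\,(V'(s)-\alpha V(s))$ is positive, and let $s$ attain it. Since $V'(s)\le g(s)$, stopping is not optimal at $s$ in the original MDP. Let $t$ be an optimal successor there. Following a spanner path from $s$ to $t$ with $j\ge1$ edges gives

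$$V'(s)\le\alpha|st|+\gamma^jV'(t)\le\alpha|st|+\gamma(\alpha V(t)+E)=\alpha V(s)+\gamma E.$$

So $E\le\gamma E$, a contradiction. □

Taking the complete graph solves the problem exactly in $O(n^2)$ time in any metric space. For fixed $d$ and $0<\epsilon\le1$, a $(1+\epsilon)$-spanner in $\mathbb R^d$ with $O(n/\epsilon^d)$ edges can be built in time $O(n\log n+n/\epsilon^d)$ [6, 9]. We therefore obtain a $(1+\epsilon)$-optimal policy in that time. For metrics of doubling dimension $d$, the spanner of [10] gives expected time $2^{O(d)}n\log n+(2/\epsilon)^{O(d)}n$.

## 5 Lower Bounds

We use Ben-Or's theorem [11]. It states that an algebraic computation tree, with square roots allowed, needs depth $\Omega(\log c-n)$ to decide membership in a subset of $\mathbb R^n$ with $c$ connected components.

**Theorem 4.** *Let $\gamma\in(0,1)$, $\alpha\ge1$ and $g\equiv\infty$. Any algebraic computation tree that finds a policy with $V^\pi\le\alpha V$ for every $n$ distinct points on a line has depth $\Omega(n\log n)$.*

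*Proof.* Let $\ell=\min_s|s\,\pi(s)|$, and let $\delta$ be the least distance between two input points. Every state has $V^\pi\ge\ell/(1-\gamma)$. A member of the closest pair has $V\le\delta/(1-\gamma)$. Hence $\delta\le\ell\le\alpha\delta$.

Extend the tree by $O(n)$ operations so that it accepts exactly when $\ell\ge1$. On inputs with repeated points, let it reject if an undefined operation arises. This changes the depth by at most a constant factor.

The tree accepts every permutation of $(1,\dots,n)$ and rejects every input with $\delta=1/(2\alpha)$. On a connected set containing two different permutations, some difference of coordinates changes sign. The continuous function $\delta$ then takes the values $0$ and $1$ on that set, and hence also $1/(2\alpha)$. So the accepted set has at least $n!$ components. □

There is also an obstacle to extending Theorem 2 to higher dimensions. The *bichromatic closest pair* problem asks for the least distance between a red point and a blue point. In $\mathbb R^3$, the fastest algorithms we know of take roughly $n^{4/3}$ time [12].

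**Proposition 2.** *In any fixed dimension, bichromatic closest pair reduces in $O(n\log n)$ time to computing the exact values of a metric MDP with stopping costs.*

*Proof.* After sorting we may assume that the points are distinct. Set $g=0$ on red points and $g=\infty$ on blue points. Compute the least distance $\delta$ [6], and choose $\gamma$ so that $\delta/(1-\gamma)$ exceeds the diagonal of the bounding box.

The value of a blue point is at most its distance to the red set, so no blue point is a root. By Proposition 1(b), a blue point of least value moves to a red point. Its value is therefore the least red–blue distance. □

## 6 Related Work

The problem, and the idea of solving it by patching interfaces at portals, come from [1], which adapts Arora's dissection [4]. That algorithm bends moves through point portals and enumerates rounded values on them. These two steps cause its error and its superpolynomial running time, and we use neither.

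For general deterministic MDPs, strongly polynomial algorithms appear in [2, 3, 13, 14]. The $O(mn)$ bound of [3] is the best published exact bound we know for an arbitrary uniform discount factor. Recent exact algorithms for stochastic MDPs [15] depend on the discount factor. All of these methods work on an explicit list of actions, which has quadratic size in our setting.

It is well known that Dijkstra's method applies when optimal actions lead to states of smaller value; see, for example, [16]. It is also known that Dijkstra's algorithm on geometric graphs can be run with a dynamic weighted closest pair structure [17]. Combining Proposition 1 with the structures of [18, 19] would give a randomized $n\,\mathrm{polylog}\,n$ algorithm with several more logarithmic factors than Theorem 2. We have not seen this combination stated.

The closest technique is the $O(n\log n)$ algorithm of Hershberger and Suri [5] for shortest paths among obstacles, a form of the continuous Dijkstra method [20]. From it we take the idea of passing one-sided wavefronts, stored in balanced trees, across a linear number of well-separated segments. Our *Advance* operation follows Fortune's sweep [8], and sizing cells by their distance to the input is familiar from mesh generation [21]. In [5], a secondary wave is dated at the moment the primary wave arrives, so backdating does not occur. The direction test and Lemma 7 are what allow us to handle discounting.

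## 7 Conclusions

Deterministic MDPs on $n$ points in the plane, with distances as costs, have arithmetic complexity $\Theta(n\log n)$ for every discount factor. In this model an exact solution costs asymptotically no more than an arbitrarily coarse approximation. In higher fixed dimensions the same bound holds for every fixed accuracy. We leave open whether a natural class of stochastic metric MDPs can also be solved in less time than it takes to list the actions.
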